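# Stratum Audits: An Optimal Conflict-Adaptive Trial Design with Partially Compatible Historical Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive borrowing designs rest on the premise that historical controls are compatible with some participants, although we do not know which. We determine what this premise is worth under strict Type I error control. Conflict of any size is allowed on an unknown member of a prespecified family of subgroups. The basic model has finitely many strata, Gaussian outcomes with known variances, known historical means, and enrollment that can be directed by stratum. In this model we find the least expected sample size, under compatibility, of a level-$\alpha$ sequential trial with power one at a target effect. The formula holds for every $\alpha$ and every family, up to one participant per arm and stratum. With a common variance, if any $j$ of $K$ equally prevalent strata may conflict, the least expected number of concurrent controls is $j/K$ times the concurrent-only requirement, up to rounding. For small effects, we extend the design to unplanned conflict, non-Gaussian outcomes and large historical samples, and separately to continuous covariates. We also show that allocation must respond to outcomes. If at least a third of the strata may conflict, outcome-blind allocation saves nothing to first order as $\alpha\to0$ and $K/\log(1/\alpha)\to\infty$.

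**Keywords:** Adaptive allocation; Historical controls; Partial compatibility; Sequential design; Type I error.

## 1. Introduction

Historical controls are attractive because they may replace some of the participants who would otherwise receive the control treatment (Pocock, 1976). Hobbs, Carlin and Sargent (2013) let the allocation ratio respond to the observed agreement between the two sources. The CAHB design of Jin et al. (2023) and the RADISH design of Zhang et al. (2026) make this response depend on covariates, because agreement may hold in some subgroups and fail in others. The savings of RADISH are shown by simulation. Its validity theorem requires borrowing to be negligible to first order.

There is a known obstacle to a stronger guarantee. If conflict is unrestricted, strict Type I error control typically leaves no gain from borrowing (Kopp-Schneider, Calderazzo and Wiesenfarth, 2020; see also Chen, Zhang and Ye, 2021). Valid gains are available when the *size* of the conflict is bounded in advance (Cui, Yang and Yang, 2026; Kimura and Tamano, 2026). Other methods rely on consistent selection of the compatible controls (Gao et al., 2025), or control estimation risk instead of Type I error (Yao and Yin, 2026).

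The motivation for local borrowing suggests restricting the *extent* of the conflict and leaving its size and location free. For example, an investigator may accept that at least one of two subgroups is compatible, or that at most half of the population is affected. How many concurrent controls does such an assumption save? Is outcome-dependent allocation needed to save them?

We answer both questions in a Gaussian model with known historical means and variances. With a common variance, the least expected number of controls for a power-one test under compatibility is, up to rounding, the concurrent-only number multiplied by

$$
h(\mathcal A)=\max_{q\in\operatorname{conv}\{\mathbf 1_A:\,A\in\mathcal A\}}\Big(\sum_k p_k\sqrt{q_k}\Big)^2. \tag{1}
$$

Here $p_k$ are the stratum prevalences and $\mathcal A$ is the family of possible conflict regions. This index is below one whenever the whole population is not a member of $\mathcal A$. The optimal design runs a one-sided sequential test, which we call an audit, in each doubtful stratum. It needs no multiplicity correction, however large $\mathcal A$ is. We then show that, with many strata and small $\alpha$, designs whose allocation ignores outcomes fall strictly short of this optimum and may save nothing.

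The lower bound behind (1) is the information bound of Chernoff (1959). General procedures attain such bounds as $\alpha\to0$ with the number of sampling streams fixed (Garivier and Kaufmann, 2016). Chen et al. (2017) study a closely related convex program for combinatorial exploration, with upper bounds that contain further constant and logarithmic factors. Separate sequential tests in many streams are standard in search and sparse recovery (Chandrasekaran and Karp, 2014; Malloy and Nowak, 2014; Xing and Fellouris, 2026). Spertus, Sridhar and Stark (2024) multiply evidence across strata to test a population mean, and power-one tests are reviewed by Robbins (1970). Our contribution is to show that, for the nonconvex null hypothesis created by partial compatibility, suitably matched boundaries attain the information bound *at every level and for every family*. To our knowledge, this result and the separation from outcome-blind allocation are new.

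Section 2 presents the design and its optimality. Section 3 treats unplanned conflict, general outcomes and continuous covariates. Section 4 identifies what a design must do to obtain the savings, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2. Methodology: The Audit Design

### 2.1 Notation and Overview

The population has strata $k=1,\dots,K$ with known prevalences $p_k>0$. Stream $(z,k)$ consists of the participants in stratum $k$ who receive control ($z=0$) or treatment ($z=1$). Outcomes are independent, and those in stream $(z,k)$ have law $\mathcal N(\mu_{zk},\sigma_{zk}^2)$ with $\sigma_{zk}>0$ known. We test $H_0:\Delta\le0$, where

$$
\Delta=\sum_kp_k(\mu_{1k}-\mu_{0k}).
$$

The target effect is $\delta>0$, the level is $\alpha\in(0,1)$, and $L=\log(1/\alpha)$.

The historical control means $\theta_k$ are known for now. The conflict in stratum $k$ is $b_k=\mu_{0k}-\theta_k$, and the conflict set is $B(\mu)=\{k:b_k\ne0\}$. The protocol specifies a nonempty family $\mathcal A$ of sets of strata. *Partial compatibility* is the assumption

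$$
B(\mu)\subseteq A\quad\text{for some }A\in\mathcal A. \tag{2}
$$

The nonzero conflicts and the treatment means are unrestricted. Write $\mathcal A_B=\{A\in\mathcal A:A\supseteq B\}$. Let $U$ be the union of the members of $\mathcal A$, and let $A^\circ$ be their intersection, which is often empty.

A *design* uses the data so far and independent auxiliary randomness. At each step it either enrolls one participant in a stream of its choice, or stops and decides whether to reject. Choosing a stratum means waiting for an eligible participant from it. Let $R$ be the event that the design stops and rejects. The design has *level* $\alpha$ if $\Pr_\mu(R)\le\alpha$ whenever (2) holds and $\Delta\le0$.

If $N_z$ participants receive arm $z$, the cost is $C=c_0N_0+c_1N_1$, with $c_0,c_1>0$. Unit costs give the total sample size. The limit $c_1\to0$ counts controls only, and then every arrival not needed as a control may be treated.

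### 2.2 Planned Sample Sizes

Let $q$ be the maximizer in

$$
H(\mathcal A)=\max_{q\in\operatorname{conv}\{\mathbf 1_A:\,A\in\mathcal A\}}\sum_kp_k\sigma_{0k}\sqrt{q_k}.
$$

The number $q_k$ is the probability that stratum $k$ belongs to a least favorable random conflict region. Define

$$
\Gamma=\sqrt{c_1}\sum_kp_k\sigma_{1k}+\sqrt{c_0}\,H(\mathcal A),\qquad C^*(\mathcal A)=\frac{2L\Gamma^2}{\delta^2}. \tag{3}
$$

The planned stream sizes are

$$
w_{1k}=\frac{2L\Gamma}{\delta^2}\,\frac{p_k\sigma_{1k}}{\sqrt{c_1}},\qquad
w_{0k}=\frac{2L\Gamma}{\delta^2}\,\frac{p_k\sigma_{0k}\sqrt{q_k}}{\sqrt{c_0}}. \tag{4}
$$

They satisfy $\sum_{z,k}c_zw_{zk}=C^*(\mathcal A)$.

### 2.3 Sequential Audits

Interpolate the partial sums of stream $(z,k)$ linearly. On each unit interval, add $\sigma_{zk}$ times an independent standard Brownian bridge. The resulting process $S_{zk}$ is a Brownian motion with drift $\mu_{zk}$ and variance rate $\sigma_{zk}^2$. Following it to time $n$ uses $\lceil n\rceil$ participants. The bridges serve only to remove overshoot at the boundaries.

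Each stratum $k\in U\setminus A^\circ$ has a *conflict audit*, with process and variance rate

$$
T_k(u)=p_k\Big\{\frac{S_{0k}(w_{0k}u)}{w_{0k}}-\theta_ku\Big\},\qquad v_k=\frac{p_k^2\sigma_{0k}^2}{w_{0k}}.
$$

There is also one *efficacy audit*. It compares the treated outcomes with concurrent controls on $A^\circ$ and with the historical means elsewhere:

$$
T_0(u)=\delta u-\sum_kp_k\frac{S_{1k}(w_{1k}u)}{w_{1k}}+\sum_{k\in A^\circ}p_k\frac{S_{0k}(w_{0k}u)}{w_{0k}}+u\sum_{k\notin A^\circ}p_k\theta_k.
$$

Its variance rate is $v_0=\sum_kp_k^2\sigma_{1k}^2/w_{1k}+\sum_{k\in A^\circ}p_k^2\sigma_{0k}^2/w_{0k}$.

Every audit has its own clock $u$. With $\lambda=2L/\delta$, audit $g$ closes at

$$
u_g=\inf\{u\ge0:\ T_g(u)\le\lambda v_g(u-1)/2\}. \tag{5}
$$

Thus a stratum keeps receiving controls while they appear to do better than the historical mean. That is the direction of conflict that could produce a false claim of efficacy.

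> **Algorithm 1. The audit design.**
> 1. Compute $q$ and the planned sizes (4), and open all audits.
> 2. Advance the open audits in turn. Enroll the next participant of stream $(z,k)$ whenever $w_{zk}u$ reaches an integer on the clock of its audit.
> 3. Close each audit at the time (5).
> 4. Stop and reject $H_0$ when all audits have closed.

### 2.4 Exact Optimality

Write $\operatorname{kl}(x,y)=x\log(x/y)+(1-x)\log\{(1-x)/(1-y)\}$, so that $\operatorname{kl}(1,\alpha)=L$.

**Theorem 1 (Optimality of the audit design).** *In the model of Section 2.1, let $K$, $\mathcal A$, $\alpha$ and $\delta$ be arbitrary.*

*(a) The audit design has level $\alpha$. If $\Delta\ge\delta$ and $B(\mu)\subseteq A^\circ$, which includes full compatibility, it rejects with probability one and*
$$
\mathbb E_\mu C\le C^*(\mathcal A)+K(c_0+c_1).
$$

*(b) Let $\mu$ satisfy (2), with $\Delta=\delta$ and conflict set $B$. Every level-$\alpha$ design with $\Pr_\mu(R)\ge1-\beta>\alpha$ has*
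$$
\mathbb E_\mu C\ge\frac{\operatorname{kl}(1-\beta,\alpha)}{L}\,C^*(\mathcal A_B).
$$

If $B\subseteq A^\circ$, then $\mathcal A_B=\mathcal A$. At power one the two bounds therefore differ only by rounding.

For power $1-\beta$, one can run the design at level $\alpha/(1-\beta)$ with probability $1-\beta$. Apart from rounding, this attains (b) within the factor $(1-\beta)\log\{(1-\beta)/\alpha\}/\operatorname{kl}(1-\beta,\alpha)$. The factor is below $1.08$ at $\alpha=0.025$ and $\beta=0.1$, for every $K$ and $\mathcal A$.

**Corollary 1 (Controls and total enrollment).** *Suppose also that all variances equal $\sigma^2$, and let $\mu$ be fully compatible with $\Delta=\delta$. Over level-$\alpha$ designs with power one at $\mu$,*
$$
0\le\inf\mathbb E_\mu N_0-\frac{2\sigma^2L}{\delta^2}\,h(\mathcal A)\le K,
$$
$$
0\le\inf\mathbb E_\mu(N_0+N_1)-\frac{2\sigma^2L}{\delta^2}\big\{1+\sqrt{h(\mathcal A)}\big\}^2\le2K.
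$$

When the only member of $\mathcal A$ is the whole population, $h=1$ and the design does not use the historical means. This is the concurrent-only sequential benchmark. In general, Jensen's inequality gives $h(\mathcal A)\le\max_{A\in\mathcal A}p(A)$, where $p(A)=\sum_{k\in A}p_k$. Two cases have closed forms.

- If any $j$ of $K$ equally prevalent strata may conflict, $q_k\equiv j/K$ attains this bound, so $h=j/K$.
- If the members of $\mathcal A$ are disjoint, the Cauchy–Schwarz inequality gives $h=\sum_{A\in\mathcal A}p(A)^2$.

Table 1 evaluates these formulas. Its last two rows use the HORIZON subgroup prevalences reported by Zhang et al. (2026).

**Table 1.** Expected sizes of the optimal design with $c_0=c_1$, relative to the concurrent-only benchmark. The setting is that of Corollary 1, and rounding is ignored.

| Conflict is confined to | $h$ | Total size | Controls |
|---|---|---|---|
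| A known half of the population | 0.25 | 0.56 | 0.38 |
| An unknown half of $K$ equal strata, $K$ even | 0.50 | 0.73 | 0.60 |
| One of two subgroups, $p=(0.69,0.31)$ | 0.57 | 0.77 | 0.66 |
| One of four subgroups, $p=(0.198,0.082,0.492,0.227)$ | 0.34 | 0.63 | 0.46 |

Historical sampling error can be included in the level guarantee. Suppose the design uses estimates $\hat\theta_k\sim\mathcal N(\theta_k,\tau_k^2)$, independent of each other and of the trial, with $\tau^2=\sum_kp_k^2\tau_k^2<\delta^2/(2L)$. Dividing every $w_{zk}$ by $1-2L\tau^2/\delta^2$ keeps the unconditional level at most $\alpha$ (Section S2).

## 3. Unplanned Conflict, General Outcomes and Continuous Covariates

### 3.1 A Three-Stage Design

Algorithm 1 may fail to stop under the null hypothesis, or when there is conflict outside $A^\circ$. We now give a version with a bounded sample size that keeps its power under every conflict. Let $\delta\to0$ with $K$, $p$, $\mathcal A$, $\alpha$ and the costs fixed, and assume the following.

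**(C1)** Outcomes are independent, and identically distributed within each stream. Their laws are unknown, with variances at least $1/\kappa$ and fourth central moments at most $\kappa$, for a known $\kappa$.

**(C2)** The historical estimates $\hat\theta_k$ are independent of the trial and satisfy $\hat\theta_k-\theta_k=o_p(\delta)$, uniformly over the model.

Condition (C1) admits binary and count outcomes. Condition (C2) holds for historical sample means with bounded outcome variances when each stratum's historical sample is of larger order than $\delta^{-2}$.

Fix $\eta\in(0,1)$, and choose a threshold $r=r(\delta)$ with $r\to0$ and $r/\delta\to\infty$. Set

$$
\alpha'=\alpha^{1+\eta/2},\qquad G=\frac{8\kappa^{1/2}}{\min(\eta,\alpha-\alpha')},\qquad M=\frac{\kappa(K+1)(c_0+c_1)G}{\eta Lc_1}.
$$

These constants are chosen for a short proof and are not tuned. Each stage uses new participants.

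*Stage I: Pilot.* Enroll $m=\lceil1/(r\delta)\rceil$ participants in each stream. Estimate the variances and clip the estimates to $[1/\kappa,\kappa^{1/2}]$. Let $\hat B$ be the set of strata whose control sample mean differs from $\hat\theta_k$ by more than $r$.

*Stage II: Audits.* If $\mathcal A_{\hat B}$ is nonempty, run Algorithm 1 for this family at level $\alpha'$. Use the estimated variances and historical means, and omit the bridges. Stop each clock at $M$, and reject if all audits have closed by then.

*Stage III: Concurrent-only analysis.* If $H_0$ has not been rejected, enroll $\lceil Gp_k/\delta^2\rceil$ participants in each stream $(z,k)$. Reject if their stratified mean difference is at least $\delta/2$.

**Theorem 2 (Adaptation to the conflict set).** *Under (C1) and (C2), the three-stage design has maximum sample size $O(\delta^{-2})$. The following statements hold uniformly over the outcome laws as $\delta\to0$.*

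*(a) If (2) holds and $\Delta\le0$, then $\Pr(R)\le\alpha+o(1)$.*

*(b) If $\Delta\ge\delta$, then $\Pr(R)\ge1-\eta$, whether or not (2) holds.*

*(c) If (2) holds, $\Delta\ge\delta$, and $|b_k|\ge2r$ on the conflict set $B$, then*
$$
\mathbb EC\le\{1+\eta+o(1)\}\,C^*(\mathcal A_B).
$$

The separation condition in (c) concerns cost only, and every fixed conflict vector eventually satisfies it. At Gaussian laws with $\Delta=\delta$, Theorem 1(b) shows that this cost is optimal up to a factor that tends to one as $\eta\to0$. A single design is therefore nearly optimal at every fixed pattern of conflict allowed by (2).

### 3.2 Continuous Covariates

Let the covariate $X$ have law $P$ on a separable metric space with metric $d$, and let outcomes be $\mathcal N\{\mu_z(X),1\}$. The historical mean function $\theta$ is known. Put $b=\mu_0-\theta$ and $f=\mu_1-\theta$, so that $\Delta=\mathbb Ef(X)-\mathbb Eb(X)$. For known $D>0$ and $\varepsilon\in(0,1)$, replace (2) by

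$$
P(b\ne0)\le\varepsilon,\qquad |b|\le D,\qquad |f|\le D,\qquad |b(x)-b(x')|\le d(x,x'). \tag{6}
$$

A design may view covariate profiles at no cost and may wait for a participant from a chosen ball. Define

$$
C_h=\frac{2L(\sqrt{c_1}+\sqrt{c_0h})^2}{\delta^2}.
$$

The design in Section S4 treats unselected participants. It occasionally opens an audit in a small neighborhood of a random covariate profile, and assigns participants from that neighborhood to control until the audit closes.

**Theorem 3 (Neighborhood audits).** *For all sufficiently small $\delta$, there is a design of level $\alpha$ under (6) that, when $b\equiv0$ and $f\equiv\delta$, rejects with probability one and has*
$$
\mathbb EC\le\{1+O(\sqrt\delta)\}\,C_\varepsilon.
$$
*The threshold for $\delta$ and the implied constant depend only on $(\alpha,\varepsilon,D,c_0,c_1)$. If $P$ has a density on a Euclidean space and $d$ is a positive multiple of Euclidean distance, every level-$\alpha$ design with power one at this alternative has $\mathbb EC\ge\{1-o(1)\}C_\varepsilon$.*

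The bound on enrollment does not depend on the covariate dimension. The waiting time for participants in a small neighborhood does.

## 4. Necessity of Conflict-Adaptive Allocation

Consider $K$ equally prevalent strata with unit-variance Gaussian outcomes and known historical means. Fix $\varepsilon\in(0,1)$, and let $\mathcal A$ consist of all sets of at most $\varepsilon K$ strata. Let $\mu^*$ be fully compatible, with constant treatment effect $\delta$. Up to rounding, the audit design has expected cost at most $C_\varepsilon$ at $\mu^*$, whereas the concurrent-only benchmark is $C_1$.

Call a design *outcome-blind* if its sequence of arms and strata is generated independently of the outcomes. Its stopping rule and final analysis may use the outcomes in any way. This class contains stratified blocks, minimization and covariate-balancing biased coins, combined with any borrowing analysis. Define

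$$
I_\varepsilon(m)=\operatorname{KL}\big\{\mathcal N(0,1)\,\big\|\,(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(m,1)\big\},\qquad
\bar h(\varepsilon)=\inf_{m>0}\frac{\varepsilon^2m^2}{2I_\varepsilon(m)}.
$$

**Theorem 4 (Outcome-blind allocation).** *Let $\alpha\to0$ and $K/L\to\infty$, with $\delta$ varying arbitrarily. For every sequence of level-$\alpha$ outcome-blind designs and every $\eta\in(0,1)$,*
$$
\Pr_{\mu^*}\{R,\ C\le(1-\eta)C_{\bar h(\varepsilon)}\}\to0.
$$
*Moreover, $\bar h(\varepsilon)>\varepsilon$ for every $\varepsilon\in(0,1)$, $\bar h(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$, and $\bar h(\varepsilon)=1$ for $\varepsilon\ge1/3$.*

In this limit, knowing that two thirds of the population is exactly compatible is worth nothing to an outcome-blind design. When rounding is negligible, the same knowledge lets the audit design reduce total enrollment by 38%. If only controls are counted, the saving is two thirds.

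The savings also require an adequate supply of participants in each stratum.

**Theorem 5 (Limited supply).** *Fix $\alpha$ and $\beta$ with $1-\beta>\alpha$, and let $K\to\infty$. Suppose no stratum can supply more than $\bar n$ controls, where $\bar n\delta^2\to0$. Then every level-$\alpha$ design with power at least $1-\beta$ at $\mu^*$, outcome-blind or not, has*
$$
\mathbb E_{\mu^*}C\ge\{1-o(1)\}\frac{\operatorname{kl}(1-\beta,\alpha)}{L}\,C_1.
$$

This is the lower bound for a concurrent-only trial. To go below it, a design must be able to pursue a single suspicious stratum for order $\delta^{-2}$ participants. A pool of only $O(\delta^{-2})$ consecutive arrivals does not allow this as $\delta\to0$ and $K\to\infty$.

## 5. Discussion

Partial compatibility can reduce both the number of controls and total enrollment under strict Type I error control. In the stratified Gaussian model, no bound on the size of the conflict is needed, and (3) gives the optimal cost up to rounding. Theorem 4 supports the principle behind CAHB and RADISH that controls should be directed toward apparent conflict. Theorem 5 shows that protecting against finely divided conflict requires a large recruitment pool, so the design is most practical with a modest number of prespecified subgroups.

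Several limitations remain. The family $\mathcal A$ is a substantive assumption. Optimality refers to expected cost at the target effect, and we have not optimized stopping under the null hypothesis. Outcomes are assumed to be available promptly and free of time trends, which matters because audits close at different times. When historical standard errors are comparable to $\delta$, we have only the level guarantee of Section 2.4 and not the optimal cost. Finally, we do not show that outcome-blind designs attain $\bar h(\varepsilon)$ when $\varepsilon<1/3$.

# Supplementary Material

## Section S1. Preliminary Results

We use two standard facts.

*Passage times* (Karatzas and Shreve, 1991, Section 3.5). Let $\zeta$ be the first time that a Brownian motion started at zero, with drift $y$ and variance rate $v$, reaches $-a<0$. Then

$$
\Pr(\zeta<\infty)=e^{-2ay_+/v},\qquad \mathbb E\zeta=a/|y|\ \text{ if }y<0. \tag{S1}
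$$

*Information inequality* (Kaufmann, Cappé and Garivier, 2016, Lemma 1). For any design and any two mean vectors $\mu$ and $\nu$ in the Gaussian model,

$$
\operatorname{kl}\{\Pr\nolimits_\mu(R),\Pr\nolimits_\nu(R)\}\le\sum_{z,k}\mathbb E_\mu(N_{zk})\frac{(\mu_{zk}-\nu_{zk})^2}{2\sigma_{zk}^2}, \tag{S2}
$$

where $N_{zk}$ is the number enrolled in stream $(z,k)$ and $\infty\cdot0=0$. This follows from the chain rule and data processing for the first $n$ participants, on letting $n\to\infty$. The design therefore need not stop. With continuous covariates, the right side is the expected sum of the participants' individual divergences.

**Lemma S1 (Least favorable conflict region).** *The maximizer $q$ defining $H=H(\mathcal A)$ is unique, positive on $U$, and continuous in $(\sigma_{0k})_k$. For every $A\in\mathcal A$,*
$$
\sum_{k\in A}\frac{p_k\sigma_{0k}}{\sqrt{q_k}}\le H. \tag{S3}
$$
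*If $q=\sum_A\pi_A\mathbf 1_A$ is a convex combination, equality holds whenever $\pi_A>0$.*

*Proof.* The feasible set is compact and convex, and its members vanish off $U$. The objective is continuous and strictly concave on this set, which gives existence, uniqueness and continuity.

Suppose $q_k=0$ for some $k\in A\in\mathcal A$. Moving a fraction $\gamma$ of the way toward $\mathbf 1_A$ gains order $\sqrt\gamma$ and loses $O(\gamma)$, contradicting optimality. So $q$ is positive on $U$.

The derivative of the objective in the direction $\mathbf 1_A-q$ is half the left side of (S3) minus $H/2$. It is nonpositive, which proves (S3). The $\pi$-average of the left side of (S3) equals $H$, which forces the stated equalities. ∎

## Section S2. Proof of Exact Optimality

*Proof of Theorem 1(a).* The audits use disjoint streams, so the processes $T_g$ are independent Brownian motions. Their drifts are

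$$
x_k=p_kb_k\quad(k\in U\setminus A^\circ),\qquad x_0=\delta-\Delta-\sum_{k\notin A^\circ}p_kb_k.
$$

Audit $g$ closes when $T_g(u)-\lambda v_gu/2$ reaches $-\lambda v_g/2$. By (S1) and independence,

$$
\Pr\nolimits_\mu(R)=\exp\Big\{-\lambda\sum_g(x_g-\lambda v_g/2)_+\Big\}. \tag{S4}
$$

The boundaries were chosen so that every drift has the same coefficient $\lambda$. The bound below therefore does not depend on how the conflict is divided among strata.

Suppose $B(\mu)\subseteq A\in\mathcal A$, and put $\mathcal G_A=\{0\}\cup(A\setminus A^\circ)$. Since $b$ vanishes off $A$,

$$
\sum_{g\in\mathcal G_A}x_g=\delta-\Delta. \tag{S5}
$$

Since $A\supseteq A^\circ$, equations (4) and (S3) give

$$
\sum_{g\in\mathcal G_A}v_g=\frac{\delta^2}{2L\Gamma}\Big(\sqrt{c_1}\sum_kp_k\sigma_{1k}+\sqrt{c_0}\sum_{k\in A}\frac{p_k\sigma_{0k}}{\sqrt{q_k}}\Big)\le\frac{\delta^2}{2L}. \tag{S6}
$$

In (S4), discard the audits outside $\mathcal G_A$ and use $y_+\ge y$. For $\Delta\le0$ this yields

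$$
\Pr\nolimits_\mu(R)\le\exp\{-\lambda\delta+\lambda^2\delta^2/(4L)\}=e^{-2L+L}=\alpha.
$$

Now let $\Delta\ge\delta$ and $B(\mu)\subseteq A^\circ$. Then every $x_g\le0$. By (S1), every audit closes almost surely and $\mathbb Eu_g\le1$. A stream in audit $g$ uses $\lceil w_{zk}u_g\rceil$ participants, so $\mathbb EN_{zk}\le w_{zk}+1$. Summing the costs proves the bound. ∎

*Historical sampling error.* When the design uses $\hat\theta$, the right side of (S5) gains the term $\sum_{k\notin A}p_k(\hat\theta_k-\theta_k)$. This term is centered Gaussian with variance at most $\tau^2$. After the adjustment of $w_{zk}$ in Section 2.4, the bound in (S6) becomes $\delta^2/(2L)-\tau^2$. Apply the argument above conditionally on $\hat\theta$, and then average. The rejection probability is at most

$$
\exp\Big[-\lambda\delta+\frac{\lambda^2}{2}\Big\{\frac{\delta^2}{2L}-\tau^2\Big\}+\frac{\lambda^2\tau^2}{2}\Big]=\alpha.
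$$

*Proof of Theorem 1(b).* Compute $\Gamma$ and $q=\sum_A\pi_A\mathbf 1_A$ for the family $\mathcal A_B$. For each $A$ with $\pi_A>0$, define

$$
\nu^A_{1k}=\mu_{1k}-\frac{\delta\sigma_{1k}\sqrt{c_1}}{\Gamma},\qquad
\nu^A_{0k}=\begin{cases}\mu_{0k}+\dfrac{\delta\sigma_{0k}\sqrt{c_0}}{\Gamma\sqrt{q_k}},&k\in A,\\[2mm] \mu_{0k},&k\notin A.\end{cases}
$$

Because $B\subseteq A$, the conflict set of $\nu^A$ lies in $A$. By the equality case of Lemma S1, its treatment effect is zero. Hence $\Pr_{\nu^A}(R)\le\alpha$, and (S2) gives

$$
\operatorname{kl}(1-\beta,\alpha)\le\frac{\delta^2}{2\Gamma^2}\Big(c_1\mathbb E_\mu N_1+c_0\sum_{k\in A}\frac{\mathbb E_\mu N_{0k}}{q_k}\Big).
$$

Average over $\pi$. Stratum $k$ belongs to $A$ with probability $q_k$, so the averaged right side is at most $\delta^2\mathbb E_\mu C/(2\Gamma^2)$. ∎

*Proof of Corollary 1.* Here $H=\sigma\sqrt{h(\mathcal A)}$, and the second claim is Theorem 1 with $c_0=c_1=1$. For the first, take $c_0=1$. The upper bound follows by letting $c_1\to0$ in Theorem 1(a). The lower bound is trivial if $H=0$. Otherwise the proof of Theorem 1(b) applies with $c_1=0$. ∎

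## Section S3. Analysis of the Three-Stage Design

*Proof of Theorem 2.* The pilot has $o(\delta^{-2})$ participants. The clipped variance estimates lie in a compact set, so Stages II and III have $O(\delta^{-2})$ participants.

The Stage III estimate is unbiased for $\Delta$ and has variance at most $2\kappa^{1/2}\delta^2/G$. By Chebyshev's inequality, it errs by at least $\delta/2$ with probability at most $\min(\eta,\alpha-\alpha')$. This proves (b). It also bounds the contribution of Stage III to the Type I error by $\alpha-\alpha'$.

For (a) and (c), it suffices to consider an arbitrary sequence of laws with $\delta\to0$ and prove the claims along a subsequence. We may thus assume that the variances converge and that the conflict set $B$ is constant.

*The pilot.* By (C1), the variance estimates are consistent. Since $mr^2\to\infty$ and $\hat\theta_k-\theta_k=o_p(r)$, Chebyshev's inequality gives $\Pr(\hat B\subseteq B)\to1$. Under the separation condition in (c), it gives $\Pr(\hat B=B)\to1$.

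*The audits.* Fix one of the finitely many sets $B'\subseteq B$, and consider the audits for $\mathcal A_{B'}$. Write $L'=\log(1/\alpha')$ and $\lambda=2L'/\delta$. By Lemma S1, $\delta^2w_{zk}$ converges in probability to a positive limit for each stream in use. Likewise, $\lambda^2v_g$ converges in probability to some $V_g>0$.

Let $x_g$ be the drifts of Section S2 for this family. By (C2), uniformly on $[0,M]$,

$$
\lambda T_g(u)=\lambda x_gu+Z_g(u)+o_p(1),
$$

where $Z_g$ is formed from the centered Stage II outcomes. Donsker's theorem holds for rowwise independent triangular arrays under the Lindeberg condition (Prokhorov, 1956), which (C1) implies. Hence, conditionally on the pilot and historical data and in probability, the $Z_g$ converge weakly to independent driftless Brownian motions with variance rates $V_g$.

Pass to a subsequence on which $\lambda x_g\to\xi_g\in[-\infty,\infty]$ for every $B'$ and $g$. The conditional probability that audit $g$ closes by time $M$ is at most

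$$
\exp\{-(\xi_g-V_g/2)_+\}+o_p(1). \tag{S7}
$$

For finite $\xi_g$, this follows from weak convergence and (S1), because the crossing event is closed in the uniform norm. For $\xi_g=-\infty$ it is trivial. For $\xi_g=\infty$, the scaled boundary starts near $-V_g/2<0$. Tightness of $Z_g$ makes a crossing on a short initial interval unlikely, and the diverging drift prevents a later crossing.

*Level.* Let $\Delta\le0$ and $B\subseteq A\in\mathcal A$, so that $A\in\mathcal A_{B'}$. Equations (S5) and (S6), applied to this family, give $\sum_g(\lambda x_g-\lambda^2v_g/2)_+\ge L'$. In the limit, $\sum_g(\xi_g-V_g/2)_+\ge L'$. The audits are conditionally independent, so (S7) bounds the Stage II rejection probability by $\alpha'+o(1)$. Adding the contribution of Stage III proves (a).

*Cost.* In (c), the event $\hat B\ne B$ contributes $o(\delta^{-2})$ to the expected cost. For $B'=B$, the intersection of the members of $\mathcal A_B$ contains $B$, so all $x_g\le0$. Closing times are nondecreasing in the drifts, and it is enough to treat $x_g=0$.

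The truncated closing time is bounded and is a continuous functional at almost every Brownian path. The limiting closing time has mean one by (S1). Thus, using Markov's inequality for the second bound,

$$
\mathbb E\min(u_g,M)\le1+o(1),\qquad \Pr(u_g\ge M)\le1/M+o(1).
$$

Since $L'=(1+\eta/2)L$, Stage II has expected cost at most $\{1+\eta/2+o(1)\}C^*(\mathcal A_B)$. There are at most $K+1$ audits, so Stage III has expected cost at most

$$
\frac{(K+1)(c_0+c_1)G}{M\delta^2}+o(\delta^{-2})=\frac{\eta Lc_1}{\kappa\delta^2}+o(\delta^{-2}).
$$

Because $\Gamma^2\ge c_1/\kappa$, this is at most $\{\eta/2+o(1)\}C^*(\mathcal A_B)$. This proves (c). ∎

## Section S4. Neighborhood Audits

Put $\Gamma=\sqrt{c_1}+\sqrt{\varepsilon c_0}$ and

$$
s=\frac{\delta\sqrt{c_1}}{\Gamma},\quad t=\frac{\delta\sqrt{c_0/\varepsilon}}{\Gamma},\quad a=\sqrt\delta,\quad\omega=\delta^{3/2},\quad\varphi=\frac{s(1+2aD)}{2a}.
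$$

Then $s+\varepsilon t=\delta$, and $\varphi\le1$ for small $\delta$.

> **Algorithm S1.** In round $i=1,2,\dots$:
> 1. Treat a participant with $X\sim P$. Set $e_i=Y-\theta(X)$ and
> $$\ell_i=se_i-s^2e_i^2/2-s^3(D+2)^3-s\varepsilon(\omega+t/2).$$
> 2. Independently, with probability $\varphi$, draw a center $X^*\sim P$ and open an audit. Enroll controls within distance $\omega$ of $X^*$ until the partial sums of $Y-\theta(X)-t/2$, interpolated by Brownian bridges, reach $-a$.
> 3. Stop and reject if $\ell_1+\dots+\ell_i\ge L$.

*Proof of Theorem 3.* Generate all rounds in advance as independent and identically distributed copies. Let $J_i=0$ if round $i$ opens an audit that never closes, and let $J_i=1$ otherwise.

*Level.* Given its participants' covariates, an audit is a standard Brownian motion plus a drift that is always at least $b(X^*)-\omega-t/2$. By (S1), it closes with probability at most $e^{-2ay}$, where $y=\{b(X^*)-\omega-t/2\}_+\le D$. We have

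$$
1-e^{-2ay}\ge\frac{2ay}{1+2aD},\qquad y\ge b(X^*)-(\omega+t/2)\mathbf 1\{b(X^*)\ne0\}.
$$

Therefore

$$
\mathbb EJ_i\le1-s\,\mathbb Ey\le\exp\{-s\,\mathbb Eb(X)+s\varepsilon(\omega+t/2)\}.
$$

The function $e^{x-x^2/2}$ has value and first derivative one at the origin, and second derivative zero there. Its third derivative is bounded in absolute value by $6$. Hence $e^{x-x^2/2}\le1+x+|x|^3$. Since $\mathbb E|e_i|^3\le(D+2)^3$,

$$
\mathbb Ee^{\ell_i}\le\exp\{s\,\mathbb Ef(X)-s\varepsilon(\omega+t/2)\}.
$$

By independence, $\mathbb E(J_ie^{\ell_i})\le e^{s\Delta}$. Under $H_0$, the products $\prod_{i\le n}J_ie^{\ell_i}$ form a nonnegative supermartingale started at one. Rejection requires it to reach $1/\alpha$, which has probability at most $\alpha$ by the maximal inequality.

*Cost.* Let $b\equiv0$ and $f\equiv\delta$. By (S1), every audit closes and uses at most $2a/t+1$ controls on average. Also,

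$$
\mathbb E\ell_i=s\delta-\frac{s^2}{2}-\frac{s\varepsilon t}{2}+O(\delta^{5/2})=\frac{s\delta}{2}\{1+O(\sqrt\delta)\},\qquad\mathbb E\ell_i^4=O(\delta^4).
$$

The design therefore rejects almost surely for small $\delta$. The number of rounds is $N_1$. Because $\ell_i\le1/2$, Wald's identity gives $\mathbb EN_1\le(L+1/2)/\mathbb E\ell_1=O(\delta^{-2})$.

The overshoot of $L$ is at most $(\sum_{i\le N_1}\ell_i^4)^{1/4}$, so its mean is at most $(\mathbb EN_1\,\mathbb E\ell_1^4)^{1/4}=O(\sqrt\delta)$. Using Wald's identity again,

$$
\mathbb EN_1\le\frac{2L}{s\delta}\{1+O(\sqrt\delta)\},\qquad
\mathbb EN_0\le\varphi\Big(\frac{2a}{t}+1\Big)\mathbb EN_1\le\frac{2L}{t\delta}\{1+O(\sqrt\delta)\}.
$$

The upper bound follows from $c_1/s+c_0/t=\Gamma^2/\delta$. None of the constants depends on $P$ or $d$.

*Lower bound.* Fix $\gamma\in(0,1)$ and a positive rational $\varepsilon'=j/n\le\varepsilon$. Cut the space along its first coordinate into $n$ slabs of equal probability. Let $A_1,\dots,A_n$ be the unions of $j$ cyclically consecutive slabs. Each point lies in a fraction $\varepsilon'$ of these sets.

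Their boundaries are $P$-null, so there are Lipschitz functions $0\le\psi_i\le\mathbf 1_{A_i}$ with $\mathbb E\psi_i(X)\ge(1-\gamma)\varepsilon'$. Take $f\equiv\varepsilon t$ and $b=\varepsilon t\,\psi_i/\mathbb E\psi_i(X)$. This pair has $\Delta=0$ and satisfies (6) for small $\delta$. Applying (S2) and averaging over $i$ gives

$$
L\le\frac{s^2}{2}\mathbb EN_1+\frac{\varepsilon^2t^2}{2(1-\gamma)^2\varepsilon'}\mathbb EN_0\le\frac{\varepsilon}{(1-\gamma)^2\varepsilon'}\cdot\frac{\delta^2\,\mathbb EC}{2\Gamma^2}.
$$

Let $\delta\to0$, and then let $\gamma\to0$ and $\varepsilon'\to\varepsilon$. ∎

## Section S5. Proofs of the Necessity Results

**Lemma S2 (Information from a fixed block).** *For $0<\varepsilon<1$, we have $\bar h(\varepsilon)>\varepsilon$ and $\bar h(\varepsilon)\ge\frac12\varepsilon(1-\varepsilon)\log(1/\varepsilon)$. If $\varepsilon\ge1/3$, then $\bar h(\varepsilon)=1$.*

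*Proof.* Let $\rho(y)=e^y/(1+e^y)$ and $F(y)=\log(1+e^y)$, and define $y_0$ by $\rho(y_0)=\varepsilon$. Let $Y_u=y_0+W_u-u/2$, where $W$ is a standard Brownian motion. Then $I_\varepsilon(m)=F(y_0)-\mathbb EF(Y_{m^2})$. The generator $\mathcal L=(\partial^2-\partial)/2$ of $Y$ satisfies

$$
\mathcal LF=-\rho^2/2,\qquad\mathcal L(\rho^2)=\rho^2(1-\rho)(1-3\rho)=:\chi.
$$

Dynkin's formula gives

$$
I_\varepsilon(m)=\frac12\int_0^{m^2}\mathbb E\rho^2(Y_u)\,du,\qquad\frac{d}{du}\mathbb E\rho^2(Y_u)=\mathbb E\chi(Y_u). \tag{S8}
$$

Thus $2I_\varepsilon(m)/m^2$ is continuous and tends to $\varepsilon^2$ as $m\to0$. It tends to zero as $m\to\infty$, because $I_\varepsilon\le-\log(1-\varepsilon)$. It is below $\varepsilon$ at every $m>0$, by strict convexity of the divergence. Its supremum is therefore below $\varepsilon$, which gives $\bar h(\varepsilon)>\varepsilon$.

For $m^2\ge\log(1/\varepsilon)$, use $I_\varepsilon\le\varepsilon/(1-\varepsilon)$. For smaller $m$, use the chi-square bound $I_\varepsilon(m)\le\varepsilon^2(e^{m^2}-1)/(1-\varepsilon)$ and the monotonicity of $(e^x-1)/x$. In both cases,

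$$
\frac{I_\varepsilon(m)}{m^2}\le\frac{\varepsilon}{(1-\varepsilon)\log(1/\varepsilon)},
$$

which proves the second claim.

Now let $\varepsilon\ge1/3$, fix $u>0$, and put $c=(y_0+\log2)/u\ge0$. With $z=e^x$, the density of $Y_u$ at $x-\log2$ is proportional to $e^{-x^2/(2u)}z^{c-1/2}$, and

$$
\chi(x-\log2)=\frac{4z^2(1-z)}{(z+2)^4}.
$$

Pairing $x$ with $-x$ shows that $\mathbb E\chi(Y_u)$ is a positive multiple of

$$
\int_0^\infty e^{-x^2/(2u)}z^{3/2}(z-1)\Big\{\frac{z^{-c}}{(2z+1)^4}-\frac{z^{c}}{(z+2)^4}\Big\}dx.
$$

The integrand is nonpositive, since $z\ge1$ and $2z+1\ge z+2$. By (S8), $I_\varepsilon(m)\le\varepsilon^2m^2/2$ for all $m$. Together with the limit at $m=0$, this gives $\bar h(\varepsilon)=1$. ∎

Both theorems use a prior with random support, a standard device for lower bounds (see, for example, Collier, Comminges and Tsybakov, 2017). Take $\theta_k=0$ without loss of generality. Given $h>0$ and $\gamma\in(0,1/2)$, put

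$$
\Gamma_h=\sqrt{c_1}+\sqrt{c_0h},\qquad s=\frac{\delta\sqrt{c_1}}{\Gamma_h},\qquad t=\frac{\delta-s}{(1-2\gamma)\varepsilon},\qquad\varepsilon'=(1-\gamma)\varepsilon.
$$

For all $n_0,n_1\ge0$, these choices give

$$
\frac{s^2n_1}{2}+\frac{\varepsilon^2t^2n_0}{2h}\le\frac{L\,(c_0n_0+c_1n_1)}{(1-2\gamma)^2\,C_h}. \tag{S9}
$$

Let $\mathbb P$ be the law of the trial under $\mu^*$. Let $\mathbb Q$ be the mixture law under which $\mu_{1k}=\delta-s$ and $\mu_{0k}=t\xi_k$, with $\xi_k$ independent Bernoulli$(\varepsilon')$ variables. If $(1-2\gamma)\varepsilon K\le\sum_k\xi_k\le\varepsilon K$, the resulting parameter satisfies (2) and has $\Delta\le0$. Hoeffding's inequality gives

$$
\mathbb Q(R)\le\alpha+2e^{-2\gamma^2\varepsilon^2K}. \tag{S10}
$$

The design's own probabilities cancel from the likelihood ratio, and the prior is a product. After $n_1$ treated participants and $n_{0k}$ controls in stratum $k$, the log likelihood ratio of $\mathbb P$ to $\mathbb Q$ is therefore

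$$
\ell=sS_1+\frac{s^2n_1}{2}+\sum_k\psi\Big(tS_{0k}-\frac{t^2n_{0k}}{2}\Big),\qquad\psi(y)=-\log(1-\varepsilon'+\varepsilon'e^y). \tag{S11}
$$

Here $S_1$ is the sum of $Y-\delta$ over treated participants, and $S_{0k}$ is the sum of the control outcomes in stratum $k$.

*Proof of Theorem 4.* Take $h=\bar h(\varepsilon)$, and choose $\gamma$ so small that $(1-\eta)/(1-2\gamma)^2\le1-\eta/2$. Condition on the allocation sequence, which is independent of the outcomes. Let $\ell$ be (S11) for its longest initial segment with cost at most $(1-\eta)C_h$.

Conditionally, the terms of (S11) are independent under $\mathbb P$, and the $k$th control term has mean $I_{\varepsilon'}(t\sqrt{n_{0k}})$. The divergence $I_\varepsilon$ is nonnegative, convex in $\varepsilon$, and zero at $\varepsilon=0$, so $I_{\varepsilon'}\le I_\varepsilon$. By the definition of $\bar h$ and (S9), the conditional mean of $\ell$ is at most $(1-\eta/2)L$.

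Since $|\psi'|\le1$, the conditional variance is at most $s^2n_1+t^2\sum_kn_{0k}=O(L)$. Chebyshev's inequality gives $\mathbb P\{\ell>(1-\eta/4)L\}=O(1/L)$.

The event $E=\{R,\ C\le(1-\eta)C_h\}$ is determined by this segment and the auxiliary randomness. Because $K/L\to\infty$, (S10) gives $\mathbb Q(R)\le2\alpha$ eventually. A change of measure yields

$$
\mathbb P(E)\le\mathbb P\{\ell>(1-\eta/4)L\}+e^{(1-\eta/4)L}\,\mathbb Q(R)\le O(1/L)+2\alpha^{\eta/4}\to0.
$$

The statements about $\bar h$ follow from Lemma S2. ∎

*Proof of Theorem 5.* Take $h=1$, and compute all expectations under $\mathbb P$. We may assume $\mathbb EC<\infty$, so that the design stops almost surely. Let $\ell$ be (S11) at the stopping time. Data processing and (S10) give

$$
\mathbb E\ell\ge\operatorname{kl}(1-\beta,\alpha)-o(1). \tag{S12}
$$

By Wald's identity, the treatment terms of $\ell$ have mean $s^2\mathbb EN_1/2$.

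Fix a stratum, and write $n=N_{0k}\le\bar n$, $S=S_{0k}$ and $\Lambda=tS-t^2n/2$. Embed this control stream in a standard Brownian motion. Enlarge its filtration by the other streams and the auxiliary randomness, which are independent of it. Then $n$ is a bounded stopping time, so $\mathbb ES=0$ and $\mathbb ES^2=\mathbb En$. The Burkholder–Davis–Gundy inequality (Karatzas and Shreve, 1991, Theorem 3.3.28) bounds $\mathbb E|S|^3$ by a universal constant times $\mathbb En^{3/2}$. By the Cauchy–Schwarz inequality, $\mathbb E(|S|n)\le\sqrt{\bar n}\,\mathbb En$.

Put $\vartheta=t\sqrt{\bar n}$, which tends to zero. These bounds give

$$
\mathbb E\Lambda=-\frac{t^2\mathbb En}{2},\qquad\mathbb E\Lambda^2\ge(1-\vartheta)t^2\mathbb En,\qquad\mathbb E|\Lambda|^3=O(\vartheta)\,t^2\mathbb En.
$$

Since $|\psi'''|\le1$, Taylor's theorem gives $\psi(y)\le-\varepsilon'y-\varepsilon'(1-\varepsilon')y^2/2+|y|^3$. Hence, uniformly in $k$,

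$$
\mathbb E\psi(\Lambda)\le\{\varepsilon'^2/2+O(\vartheta)\}\,t^2\,\mathbb En.
$$

This is eventually at most $\varepsilon^2t^2\mathbb En/2$, because $\varepsilon'<\varepsilon$. Summing over strata and using (S9) gives $\mathbb E\ell\le L\,\mathbb EC/\{(1-2\gamma)^2C_1\}$. Combine this with (S12) and let $\gamma\to0$. ∎
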